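\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\TT}{\mathcal T}
\newcommand{\nn}{\mathfrak n}
\newcommand{\pp}{\mathfrak p}
\newcommand{\uu}{\mathfrak u}
\newcommand{\bb}{\mathfrak b}
\DeclareMathOperator{\GK}{GK}
\DeclareMathOperator{\Fl}{Fl}
\DeclareMathOperator{\tr}{tr}

\title{Gohberg--Kaashoek Numbers and Uniform Stability\\
of the Schur Form: the Exponents $1$, $3/5$ and $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the worst Schur decomposition of a complex matrix must move under small perturbations that preserve the Gohberg--Kaashoek numbers. Up to a term linear in the perturbation, an eigenvalue that moves by $\delta$ contributes $O(\delta^\nu)$, where the optimal $\nu$ is $1$, $3/5$ or $1/2$ according to the sizes of its Jordan blocks. For these perturbations, the best H\"older exponent valid for all $n\times n$ matrices, with a constant independent of the decomposition, is $1/\max\{n,2n-6\}$.
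\end{abstract}

\section{Introduction}

A \textit{Schur decomposition} of $A\in\C^{n\times n}$ is a factorization $A=UTU^*$ with $U$ unitary and $T$ upper triangular. Let $m(A,\lambda)=(m_1(A,\lambda)\ge m_2(A,\lambda)\ge\dots)$ list the sizes of the Jordan blocks of $A$ at $\lambda$. The sums $m_i(A)=\sum_\lambda m_i(A,\lambda)$, which are the degrees of the invariant factors, are the \textit{Gohberg--Kaashoek (GK) numbers} \cite{GK,MO}. We write $\GK(A_0)$ for the set of matrices with the same GK numbers as $A_0$.

Minenkova, Nitch-Griffin and Olshevsky singled out this class for forward stability. Given $A_0=U_0T_0U_0^*$ and a nearby $A\in\GK(A_0)$, their theorem \cite[Theorem~1.4]{MNO} asserts that $A$ has a Schur decomposition with
\begin{equation}\label{old}
\|U-U_0\|+\|T-T_0\|\le K\|A-A_0\|^{1/n}.
\end{equation}
The constant is stated to depend on $A_0$ only, but the argument builds it from a basis adapted to $T_0$. A derogatory matrix has a continuum of essentially different Schur decompositions. What happens if one constant has to serve all of them?

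The quantity to estimate is
$$\Delta(A_0,A)=\sup_{A_0=U_0T_0U_0^*}\ \inf_{A=UTU^*}\big(\|U-U_0\|+\|T-T_0\|\big).$$
For $A$ close to $A_0$ and $\lambda\in\sigma(A_0)$, let $\delta_\lambda$ be the largest distance from $\lambda$ to an eigenvalue of $A$ in the cluster around $\lambda$. The diagonal of $T$ shows that $\Delta(A_0,A)\ge\delta_\lambda$. Our first result says that at most a square root is lost, in either direction.

\begin{theorem}[Same GK numbers. Square root bound]\label{root}
For every $A_0$ there are $K,\varepsilon_0>0$, depending on $A_0$ only, such that all $A\in\GK(A_0)$ with $\|A-A_0\|<\varepsilon_0$ satisfy
$$\max\{\Delta(A_0,A),\Delta(A,A_0)\}\le K\Big(\|A-A_0\|+\sum_\lambda\delta_\lambda^{1/2}\Big).$$
\end{theorem}

Is the square root really lost? In the forward direction we answer this for every matrix. Put
$$\nu_\lambda=\begin{cases}
1&\text{if $m(A_0,\lambda)$ has at most two parts, or all its parts equal $1$},\\
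3/5&\text{if $m(A_0,\lambda)=(2,2,1)$ or $(2,2,2)$},\\
1/2&\text{otherwise.}\end{cases}$$

\begin{theorem}[Same GK numbers. Exact exponents]\label{exact}
For every $A_0$ there are $K,c,\varepsilon_0>0$, depending on $A_0$ only, with the following properties.
\begin{itemize}
\item[(i)] All $A\in\GK(A_0)$ with $\|A-A_0\|<\varepsilon_0$ satisfy
$$\Delta(A_0,A)\le K\Big(\|A-A_0\|+\sum_\lambda\delta_\lambda^{\nu_\lambda}\Big).$$
\item[(ii)] No $\nu_\lambda$ can be increased beyond the value given when it is less than $1$. More precisely, for every $\lambda\in\sigma(A_0)$ and every small $\delta>0$ there is $A\in\GK(A_0)$ with $\|A-A_0\|\le K\delta$, $\delta_\lambda=\delta$, $\delta_\mu=0$ for $\mu\ne\lambda$, and $\Delta(A_0,A)\ge c\,\delta^{\nu_\lambda}$.
\end{itemize}
\end{theorem}

To return to the norm of the perturbation, let $d_\lambda=\max_i\big(m_i(A_0,\lambda)-m_{i+1}(A_0,\lambda)\big)$, where the list of block sizes is extended by zeros.

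\begin{theorem}[Same GK numbers. Uniform H\"older stability]\label{holder}
For every $A_0$ there is $K=K(A_0)$ such that all $A\in\GK(A_0)$ close enough to $A_0$ satisfy
$$\Delta(A_0,A)\le K\|A-A_0\|^{\alpha},\qquad \alpha=\min_\lambda \nu_\lambda/d_\lambda .$$
The largest exponent for which such a bound holds for every $A_0\in\C^{n\times n}$ is $1/\max\{n,2n-6\}$.
\end{theorem}

Thus \eqref{old}, with $K$ depending on $A_0$ only, holds for all $n\times n$ matrices if and only if $n\le6$. It does hold for all $n$ when the constants may depend on the decomposition (Remark~\ref{fixed}).

Apart from \cite{MNO}, the closest earlier work concerns lattices of invariant subspaces. Gohberg and Rodman \cite{GR} (see also \cite{GLR}) estimated the distance between them under restrictions on the Jordan structure, and Olshevsky \cite{O} tied their nearness to equality of the GK numbers. These results approximate one subspace at a time, whereas a Schur decomposition requires the approximations to be nested. In Lie theory $\GK(A_0)$ is called a sheet, and the set of invariant flags a Grothendieck--Springer fiber. Its dimension is constant along a sheet; see \cite{HPR} for this fact and its extension to Hessenberg varieties, and \cite{GP} for flat degenerations over the minimal sheet. These statements are not metric, and we know of no earlier determination of the uniform rate.

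\medskip
\noindent{\bf Structure of the paper.}

Section 2 reduces the problem to invariant flags of a bidiagonal model and gives the example responsible for $2n-6$.

Section 3 proves Theorem~\ref{root}. We use a family of conormal bundles shifted by $t\,d\log f$, of the kind studied by Ginsburg \cite{G}, and obtain the rate from the nondegeneracy of a symplectic form.

Section 4 contains the upper bounds with exponents $1$ and $3/5$. Section 5 contains the lower bounds and the proofs of Theorems~\ref{exact} and~\ref{holder}.

\section{Auxiliary Results}

Throughout, $\varepsilon=\|A-A_0\|$ is small. Unless we say otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on $A_0$, or on the partition under discussion.

\subsection{Stability of Eigenvalues}

The two lemmas of this subsection are of a standard kind; we include proofs for completeness.

\begin{lemma}\label{similar}
If $B,B'\in\GK(A_0)$ are similar and both lie within a small distance $\eta$ of $A_0$, then $B'=S^{-1}BS$ with $S=I+O(\eta)$.
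\end{lemma}
\begin{proof}
By Frobenius' formula, the kernel of $S\mapsto BS-SB'$ has dimension $\sum_i(2i-1)m_i(A_0)$, as does that of $S\mapsto A_0S-SA_0$. Hence its nonzero singular values stay away from zero. It maps $I$ to $O(\eta)$, so we may take for $S$ the orthogonal projection of $I$ onto its kernel.
\end{proof}

For a partition $m=(m_1\ge\dots\ge m_r>0)$ take a basis $e_{i,k}$, $1\le k\le m_i$. The vectors with a given $i$ form the $i$th \textit{chain}. For $z\in\C^{m_1}$ put $|z|=\max|z_k|$ and
$$Ne_{i,k}=e_{i,k-1},\quad e_{i,0}=0,\qquad D(z)e_{i,k}=z_ke_{i,k},\qquad N(z)=N+D(z).$$
The invariant factors of $N(z)$ are $\prod_{k\le m_i}(x-z_k)$, so every matrix in $\GK(N)$ is similar to some $N(z)$. Permuting the diagonal entries within chains gives a similar matrix, and by Lemma~\ref{similar} the similarity can be taken to be $I+O(|z|)$. We call this operation \textit{reordering}.

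Fix $R$ with $R^{-1}A_0R=\bigoplus_\lambda(\lambda I+N_\lambda)$, where $N_\lambda$ is the matrix $N$ of the partition $m(A_0,\lambda)$.

\begin{lemma}\label{split}
For $A\in\GK(A_0)$ there is $S=R+O(\varepsilon)$ with $S^{-1}AS=\bigoplus_\lambda(\lambda I+B_\lambda)$, where $B_\lambda=N_\lambda+O(\varepsilon)$ and $B_\lambda\in\GK(N_\lambda)$. Moreover, $\delta_\lambda\le C\varepsilon^{1/d_\lambda}$.
\end{lemma}
\begin{proof}
Take $S=\sum_\lambda P_\lambda(A)P_\lambda(A_0)R$, where $P_\lambda$ is the Riesz projector for a small fixed circle around $\lambda$. The sum $m_1(B)+\dots+m_j(B)$ is the largest dimension of a $B$-invariant subspace generated by $j$ vectors (see \cite{MO}), so it is at least as large for $B_\lambda$ as for $N_\lambda$. Summation over $\lambda$ gives equality, because $A\in\GK(A_0)$. Hence $B_\lambda\in\GK(N_\lambda)$.

Drop the index $\lambda$, and let $p_1,\dots,p_r$ be the invariant factors of $B$, with $\deg p_i=m_i$. Put $g_i=e_{i,m_i}$. The vectors $B^kg_i$, $0\le k<m_i$, form a basis close to the original one, and $B^{m_i}g_i=O(\varepsilon)$. Expanding these last vectors gives relations $\sum_iM_{ij}(B)g_i=0$, where the $i$th row of $M(x)-\operatorname{diag}(x^{m_i})$ has degree less than $m_i$ and coefficients $O(\varepsilon)$. Since $\deg\det M=\sum m_i$, these relations generate all others. So the invariant factors of $M$ are the $p_i$.

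In particular, $p_r$ divides every entry of $M$. By comparing degrees, the last row is $(0,\dots,0,p_r)$. Row operations now clear the rest of the last column without changing other entries. By induction, $p_i=M_{ii}=x^{m_i}+O(\varepsilon)$ coefficientwise. With $p_{r+1}=1$, division gives $p_i/p_{i+1}=x^{m_i-m_{i+1}}+O(\varepsilon)$. Every eigenvalue of $B$ is a root of one of these quotients, so it is $O(\varepsilon^{1/d})$.
\end{proof}

\subsection{Gaps between Flags}

A \textit{flag} $\F$ is a chain of subspaces $\F_0\subset\dots\subset\F_n$ with $\dim\F_k=k$. Let $\E$ be the coordinate flag and $\Fl(A)$ the set of $A$-invariant flags. Using orthogonal projectors, put
$$\theta(\F,\G)=\max_k\|P_{\F_k}-P_{\G_k}\|,\qquad \theta_0(A_0,A)=\max_{\F\in\Fl(A_0)}\theta(\F,\Fl(A)).$$
For invertible $S$ we have $\theta(S\F,\F)\le\|S-I\|$ and $\theta(S\F,S\G)\le\|S\|\|S^{-1}\|\theta(\F,\G)$. The map $X\mapsto(I+X)\E$, with $X$ strictly lower triangular, is a bi-Lipschitz chart near $\E$. By Gram--Schmidt, given a unitary $U_0$ and a flag $\G$, there is therefore a unitary $U$ with $U\E=\G$ and $\|U-U_0\|\le C\theta(U_0\E,\G)$. As $U^*AU$ is upper triangular exactly when $U\E\in\Fl(A)$, we get
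$$\theta_0(A_0,A)\le\Delta(A_0,A)\le C\big(\varepsilon+\theta_0(A_0,A)\big).$$

The invariant flags of a direct sum of matrices with disjoint spectra are obtained by interleaving invariant flags of the summands. Each $B_\lambda$ is similar to some $N_\lambda(z^\lambda)$ with $|z^\lambda|=\delta_\lambda$. So Lemmas~\ref{similar} and~\ref{split} give
\begin{equation}\label{upper}
\Delta(A_0,A)\le C\Big(\varepsilon+\sum_\lambda\big(\delta_\lambda+\theta_0(N_\lambda,N_\lambda(z^\lambda))\big)\Big),
\end{equation}
and the same holds with the arguments of $\Delta$ and $\theta_0$ interchanged.

Conversely, let $A$ be obtained by replacing one $N_\lambda$ in $R^{-1}A_0R$ with $N_\lambda(z)$, where $z$ is small. If a flag passes through the root subspace of $A_0$ at $\lambda$, so does every sufficiently close flag in $\Fl(A)$. Hence
\begin{equation}\label{lower}
\Delta(A_0,A)\ge c\,\theta_0(N_\lambda,N_\lambda(z)).
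\end{equation}

Once a basis is fixed, $[e\to e']$ denotes the matrix that sends the basis vector $e$ to $e'$ and kills the others. The next example shows how uniformity can fail.

\begin{example}\label{hook}
Let $n\ge4$ and $A_0=N$ for $m=(n-2,1,1)$, with chains $(f_1,\dots,f_{n-2})$, $(g)$, $(h)$. For small $s>0$ put
$$A=A_0+\varepsilon[f_2\to f_{n-2}],\qquad\varepsilon=s^{2n-6}.$$
Its invariant factors are $x(x^{n-3}-\varepsilon),x,x$. So $A\in\GK(A_0)$, the eigenvalue $0$ has multiplicity three, and the other eigenvalues have modulus $s^2$. The matrix $A_0$ is upper triangular in the basis
$$f_1+sg,\quad g,\quad f_2,\ \dots,\ f_{n-3},\quad h+sf_{n-2},\quad f_{n-2}.$$
Suppose that, along a sequence $s\to0$, a basis within $o(s)$ of this one brings $A$ to an upper triangular form $T$. Then $T_{12}$ and $T_{n-1,n}$ are $o(s)$. The coordinate functional of $g$ is a left null vector of $T$ of the form $(s,1,0,\dots,0)+o(s)$. Hence $T_{11}=0$ and $T_{22}=o(s^2)$, which forces $T_{22}=0$. Likewise $h$ is a right null vector $(0,\dots,0,1,-s)^\top+o(s)$, so $T_{nn}=T_{n-1,n-1}=0$. This gives four zero eigenvalues, a contradiction. Therefore $\Delta(A_0,A)\ge cs=c\,\varepsilon^{1/(2n-6)}$.
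\end{example}

\section{The Same GK Numbers and the Square Root Bound}

We first need a way to find a zero of a polynomial on a singular variety. It rests on two known facts. By the \textit{complexity} of a semialgebraic set we mean a bound for the ambient dimension and for the number and degrees of the polynomials defining it. Below, $\mathbb B(p,\rho)$ is a closed Euclidean ball.
\begin{itemize}
\item[(F1)] A semialgebraic set of real dimension at most $j$ meets a ball of radius $\rho$ in a set of $j$-dimensional measure at most $C\rho^j$, where $C$ depends only on the complexity \cite[Chapter~5]{YC}.
\item[(F2)] Let $V$ be a complex algebraic set of pure dimension $k$ and $p\in V$. If $\varphi\ge0$ is smooth and plurisubharmonic near $V\cap\mathbb B(p,\rho)$, then
$$\varphi(p)\le\frac{k!}{\pi^k\rho^{2k}}\int_{V\cap\mathbb B(p,\rho)}\varphi .$$
This is Lelong's monotonicity for the positive plurisubharmonic current $\varphi[V]$; see \cite{S} and \cite[Chapter~III]{D}.
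\end{itemize}

\begin{lemma}\label{zero}
Let $V$ be an irreducible complex algebraic set, $p\in V$, and let $g,f_1,\dots,f_l$ be polynomials, none identically zero on $V$. Suppose that almost everywhere on $V\cap\mathbb B(p,1)$ the differentials restricted to $V$ satisfy
\begin{equation}\label{grad}
|dg|\Big(1+\sum_j\frac{|df_j|}{|f_j|}\Big)\ge c>0.
\end{equation}
Then $g$ has a zero on $V$ within distance $C|g(p)|^{1/2}$ of $p$, provided this number is at most $1$. Here $C$ depends only on $c$, $l$, the degrees of the polynomials and the complexity of $V$.
\end{lemma}
\begin{proof}
Let $k=\dim V$, $\rho\le1$ and $V_\rho=V\cap\mathbb B(p,\rho)$. If a polynomial $f$ is not constant on $V$, then the level sets of $\arg f$ on $V$ are semialgebraic, of bounded complexity and of real dimension at most $2k-1$. Also $|df|/|f|=|\nabla\arg f|$. The coarea formula and (F1) give
$$\int_{V_\rho}\frac{|df|}{|f|}\le C\rho^{2k-1}.$$
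This is trivially true for a nonzero constant as well.

If $g$ has no zero on $V_\rho$, then (F2) applies to $|g|^{-1/2}$. By \eqref{grad} and Cauchy--Schwarz,
$$|g(p)|^{-1/2}\le\frac{C}{\rho^{2k}}\Big(\int_{V_\rho}\frac{|dg|}{|g|}\Big)^{1/2}\Big(\int_{V_\rho}\Big(1+\sum_j\frac{|df_j|}{|f_j|}\Big)\Big)^{1/2}\le\frac{C'}{\rho}.$$
So $V_\rho$ contains a zero whenever $C'|g(p)|^{1/2}<\rho\le1$.
\end{proof}

The constant does not depend on the coefficients of the polynomials. This is what makes the next argument uniform in the flag.

\begin{proof}[Proof of Theorem~\ref{root}]
By \eqref{upper} it suffices to show that
\begin{equation}\label{model}
\theta_0(N,N(z))+\theta_0(N(z),N)\le C|z|^{1/2}.
\end{equation}
Let $\delta=|z|>0$, $a=z/\delta$ and $D=D(a)$. Let $\{t_0,t_1\}=\{0,\delta\}$ and $\F\in\Fl(N+t_0D)$. We look for a flag in $\Fl(N+t_1D)$ within $C\delta^{1/2}$ of $\F$.

Group the vectors $e_{i,k}$ into blocks according to $k$, so that the first $j$ blocks span $\mathcal K_j=\ker N^j$. Let $\pp$, $\nn$, $\nn_-$ be the spaces of block upper, strictly block upper and strictly block lower triangular matrices, and let $\ell=\dim\nn$. Then $N\in\nn$. Since $D$ is scalar on each block, $tD+\nn$ is preserved under conjugation by invertible elements of $\pp$. For $(X,Y,t)\in\nn_-\times\nn\times\C$ put
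$$B(X,Y,t)=(I+X)(Y+tD)(I+X)^{-1}.$$

\textit{Step 1. A variety of dimension $\ell+1$.}
Let $\bb$ be the algebra of matrices leaving $\F$ invariant, and $\uu$ the space of its nilpotent elements. Any two chains of subspaces have a common adapted basis. So there is an invertible $h\in\pp$ whose columns, in some order, generate $\F$. In this basis $\uu$ is spanned by matrix units, exactly one from each transposed off-diagonal pair. Counting the pairs that join different blocks gives
\begin{equation}\label{count}
\dim\uu-\dim(\uu\cap\pp)+\dim(\uu\cap\nn)=\ell .
\end{equation}

Let $Z$ be the set of $X\in\nn_-$ such that $u=(I+X)q$ lies in the group $I+\uu$ for some $q\in\pp$. It is the part of the $(I+\uu)$-orbit of the partial flag $(\mathcal K_j)$ that lies in the chart $X\mapsto((I+X)\mathcal K_j)$. Hence $Z$ is a smooth irreducible variety of dimension $\dim\uu-\dim(\uu\cap\pp)$, and $q$ can locally be chosen holomorphic in $X\in Z$.

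For $X\in Z$ we have $B(X,Y,t)\in\bb$ if and only if $u^{-1}Bu=q^{-1}(Y+tD)q$ lies in
$$(tD+\nn)\cap\bb=t\,hDh^{-1}+(\uu\cap\nn).$$
So $V^\circ=\{(X,Y,t):X\in Z,\ B(X,Y,t)\in\bb\}$ is a vector bundle over $Z$ of rank $\dim(\uu\cap\nn)+1$. By \eqref{count}, its closure $V$ is an irreducible algebraic set of dimension $\ell+1$. It contains $p=(0,N,t_0)$, and $B\in\bb$ on all of $V$. By the Tarski--Seidenberg theorem, applied with $h$ and $a$ as parameters, the complexity of $V$ is bounded in terms of the size of $N$.

\textit{Step 2. The inequality \eqref{grad}.}
Let $f_j(X)$ be the leading principal minor of order $\dim\mathcal K_j$ of $h^{-1}(I+X)h$, with $f_0=1$. All principal minors of $h^{-1}uh$ equal $1$, and $h^{-1}qh\in\pp$. Therefore $f_j(X)\det(q|_{\mathcal K_j})=1$ on $Z$, and the $j$th diagonal block of $q$ has determinant $f_{j-1}/f_j$.

On $V^\circ$ we have $B\in\bb$, while $du\,u^{-1}$ takes values in $\uu$. Thus
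\begin{align*}
0=\tr(B\,du\,u^{-1})&=\tr\big((Y+tD)(I+X)^{-1}dX\big)+\tr\big((Y+tD)\,dq\,q^{-1}\big)\\
&=\tr\big(Y(I+X)^{-1}dX\big)+t\sum_ja_j\,d\log(f_{j-1}/f_j).
\end{align*}
Consequently the two-form $\omega=d\tr\big(Y(I+X)^{-1}dX\big)$ satisfies
\begin{equation}\label{omega}
\omega|_{V^\circ}=\sum_ja_j\,dt\wedge d\log(f_j/f_{j-1}).
\end{equation}

On the other hand, $\omega$ is nondegenerate at every point of $\nn_-\times\nn$. Indeed, it has no $dY\wedge dY$ terms, and its mixed part is the perfect pairing $(Y',X')\mapsto\tr(Y'(I+X)^{-1}X')$. So $\omega$ and $dt$ cannot both vanish on an $(\ell+1)$-dimensional subspace $W$ of $\nn_-\times\nn\times\C$. By compactness,
$$\big|\omega|_W\big|+\big|dt|_W\big|\ge c$$
for all such $W$ and all $(X,Y)$ within distance $1$ of $(0,N)$, with $c$ depending only on $N$. Take for $W$ the tangent spaces of $V^\circ$. Since $|a_j|\le1$, \eqref{omega} gives \eqref{grad} for $g=t-t_1$.

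Lemma~\ref{zero} now provides $(X,Y,t_1)\in V$ with $\|X\|+\|Y-N\|\le C\delta^{1/2}$.

\textit{Step 3. Returning to the given matrix.}
The map $Q\mapsto[Q,N]$ sends $\pp$ onto $\nn$. This is because the commutant of $N$ has dimension $\sum_j(\dim\mathcal K_j/\mathcal K_{j-1})^2=\dim\pp-\dim\nn$. Apply the implicit function theorem, with the small matrix $t_1D$ as a parameter, to the map $q\mapsto q(N+t_1D)q^{-1}-t_1D$ from $\pp$ to $\nn$. It gives
$$Y+t_1D=q_1(N+t_1D)q_1^{-1},\qquad q_1=I+O(\|Y-N\|).$$
Put $S=(I+X)q_1=I+O(\delta^{1/2})$. Then $S(N+t_1D)S^{-1}=B(X,Y,t_1)\in\bb$, so $S^{-1}\F$ is the required flag.
\end{proof}

\begin{remark}\label{fixed}
For a fixed $\F\in\Fl(N)$, the matrix $N+hD(z)h^{-1}\in D(z)+\nn$ leaves $\F$ invariant. Step~3 alone then gives a flag in $\Fl(N(z))$ within $C(\F)|z|$ of $\F$. With Lemma~\ref{split} this yields \eqref{old} for each fixed decomposition. The loss in our theorems occurs because $C(\F)$ need not be bounded.
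\end{remark}

\section{Special Jordan Structures and Better Bounds}

When can the square root be avoided? We begin with two blocks, where the usual recursive description of invariant flags (cf.\ \cite{F}) survives the perturbation.

\begin{proposition}\label{two}
If $r\le2$ or $m_1=1$, then $\theta_0(N,N(z))\le C|z|$.
\end{proposition}
\begin{proof}
If $m_1=1$ or $r\le1$, then $\Fl(N)\subset\Fl(N(z))$. For $r=2$ we use induction on $m_2$. Reorder $N(z)$ by moving $z_1$ to the end of both chains, and call the result $B$. Then $N$ and $B-z_1I$ have the same range $W$, and $B|_W$ is the model matrix of the partition $(m_1-1,m_2-1)$.

Let $\F\in\Fl(N)$. In a basis adapted to $\F$ the matrix $N$ is strictly upper triangular. As $\dim\ker N=2$, some superdiagonal entry vanishes, that is, $N\F_{k+1}\subset\F_{k-1}$ for some $k$. Counting dimensions, $\ker N\subset\F_{k+1}$ and $N\F_{k+1}=\F_{k-1}$. Hence
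$$\G_j=\F_j\quad(j\le k-1),\qquad\G_j=N\F_{j+2}\quad(j\ge k-1)$$
is an $N$-invariant flag of $W$, and $\F_{j+2}$ is the preimage of $\G_j$ under $N$ for $j\ge k-1$.

By induction there is $\G'\in\Fl(B|_W)$ within $C|z|$ of $\G$. Put $\F'_j=\G'_j$ for $j\le k-1$. For $j\ge k-1$ let $\F'_{j+2}$ be the preimage of $\G'_j$ under $B-z_1I$. These subspaces are nested and $B$-invariant. They lie within $O(|z|)$ of the corresponding members of $\F$, because $N$ and $B-z_1I$ are $O(|z|)$-close surjections onto $W$. Every subspace between $\F'_{k-1}$ and $\F'_{k+1}$ is invariant, and we take for $\F_k'$ one within $O(|z|)$ of $\F_k$.
\end{proof}

Next let $m=(2,2,1)$. Order the basis so that $N=J^3$, where $J$ is the upper $5\times5$ nilpotent Jordan block. Put $t=z_2-z_1$. The matrices similar to $N(z)-z_1I$ are exactly those of rank $2$ with $T^2=tT$. Let $\mathcal S_t$ be the set of the upper triangular ones.

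With block sizes $2,1,2$, a matrix of rank $2$ near $N$ is uniquely of the form
$$T=\begin{bmatrix}I\\u\\Z\end{bmatrix}\begin{bmatrix}P&y&G\end{bmatrix},$$
where $G$ is near $I$ and $P,y,u,Z$ are small. These coordinates are bi-Lipschitz. Put
$$Q=tI-P-yu,\qquad x=G_{21}/G_{11}.$$
The equation $T^2=tT$ says that $Z=G^{-1}Q$. Given this, $T\in\mathcal S_t$ if and only if
\begin{equation}\label{star}
P_{21}=0,\quad uP=0,\quad QP=0,\quad Qy=0,\quad (1,x)^\top\text{ is an eigenvector of }Q.
\end{equation}
We use four families of solutions; in them $b,c,p$ are complex parameters.
\begin{itemize}
\item[(A)] $y=0$ and $P=0$, or else $u=0$ and $P=tI$.
\item[(B)] $y=(b,0)^\top$, $u=(0,c)$, $P=\left[\begin{smallmatrix}t&p\\0&0\end{smallmatrix}\right]$, where $x=0$ or $x(p+bc)=-t$.
\item[(C)] $uy=t$, $y_2u_1=0$, $P=tI-yu$.
\item[(D)] $y=b(1,t/p)^\top$, $u=c(-t/p,1)$, $P=\left[\begin{smallmatrix}0&p\\0&t\end{smallmatrix}\right]$, $p\ne0$, where $xp=t$ or $xp(p+bc)=bct$.
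\end{itemize}
In (A) and (C) the matrix $Q$ is scalar. In (B) and (D) it equals, respectively,
$$\begin{bmatrix}0&-(p+bc)\\0&t\end{bmatrix}\qquad\text{and}\qquad-\begin{bmatrix}p+bc\\bct/p\end{bmatrix}\begin{bmatrix}-t/p&1\end{bmatrix},$$
and the stated alternatives for $x$ are equivalent to the last condition in \eqref{star}.

\begin{proposition}\label{threefifths}
If $m=(2,2,1)$ or $(2,2,2)$, then $\theta_0(N,N(z))\le C|z|^{3/5}$.
\end{proposition}
\begin{proof}
Let $m=(2,2,1)$; we may assume $t\ne0$. We first show that every $T_0\in\mathcal S_0$ in a fixed small ball around $N$ is within $C|t|^{3/5}$ of $\mathcal S_t$.

The matrix $T_0$ is strictly upper triangular, so $uy=0$. If $P=Q=0$, then $yu=0$ and $T_0$ is of type (A). If $P\ne0$, then $uP=0$ and $Py=-Qy=0$ show that $T_0$ is of type (B). If $P=0\ne Q$, then $(T_0)_{45}\ne0$. Reflection in the antidiagonal preserves $N$, the sets $\mathcal S_t$ and the norm, and it reduces this case to the previous one.

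If $T_0$ is of type (A), or of type (B) with $x=0$, the same family contains an element of $\mathcal S_t$ within $O(|t|)$. There remains type (B) with $p=-bc$. Let $\mu$ and $M$ be the smallest and the largest of $|x|,|b|,|c|$.
\begin{itemize}
\item If $\mu\le|t|^{3/5}$, replace the smallest of $x,b,c$ by zero, keeping $p=-bc$. This moves $T_0$ by $O(\mu)$ into a case already treated.
\item If $M\ge|t|^{2/5}$, we reach $\mathcal S_t$ by a change $O(|t|/M)$. For $M=|x|$ use (B) with $p=-bc-t/x$. For $M=|c|$ use (C) with $y=(b,t/c)^\top$ and $u=(0,c)$. For $M=|b|$ use (C) with $y=(b,0)^\top$ and $u=(t/b,c)$.
\item Otherwise use (D), taking for $p$ a root of largest modulus of $p(p+bc)=bct/x$. The other root is $-(p+bc)$, so $|p+bc|\le|bct/x|^{1/2}\le|p|$. Hence each of the changes $|p+bc|$, $|bt/p|$, $|ct/p|$ is at most
$$M\big(|t|/\mu\big)^{1/2}\le|t|^{2/5}|t|^{1/5}=|t|^{3/5}.$$
\end{itemize}

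Now let $\F\in\Fl(N)$ be arbitrary. The algebraic curve $e^{\tau J}\F$ has a limit as $\tau\to\infty$. The limit is $J$-invariant, so it is $\E$. By compactness of $\Fl(N)$, finitely many values of $\tau$ suffice to write every $\F$ as $L\E$, where $L=e^{-\tau J}(I+X)$ and $X$ is smaller than a prescribed constant. Since $J$ commutes with $N$, the matrix $T_0=L^{-1}NL$ lies in the ball above. Choose $T\in\mathcal S_t$ within $C|t|^{3/5}$ of it. Then $LTL^{-1}=N+O(|t|^{3/5})$ leaves $\F$ invariant and is similar to $N(z)-z_1I$. Lemma~\ref{similar} finishes this case.

For $m=(2,2,2)$, the unitary group $U(3)$ acts on the first index of $e_{i,k}$ and commutes with both $N$ and $N(z)$. So we may assume $\F_1=\C e_{3,1}$. This line is $N(z)$-invariant, and on the quotient we obtain, after reordering, the case $(2,2,1)$.
\end{proof}

\section{Three or More Jordan Blocks and Lower Bounds}

It remains to see that nothing better is possible. Let $\nu<1$. Call a partition $m$ \textit{$\nu$-rough} if there are flags $\F(\delta)\in\Fl(N)$ such that
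$$\liminf_{\delta\to0^+}\ \delta^{-\nu}\,\theta\big(\F(\delta),\Fl(N(\delta\zeta))\big)>0$$
for every $\zeta\in\C^{m_1}$ with distinct entries. In this section constants may depend on $\zeta$. Note that reordering moves flags by $O(\delta)=o(\delta^\nu)$.

\begin{lemma}\label{inherit}
A partition $m$ with $r\ge2$ is $\nu$-rough if a $\nu$-rough partition can be obtained from it by {\rm(i)} deleting some parts, or {\rm(ii)} replacing $m_r\ge2$ with $m_r-1$.
\end{lemma}
\begin{proof}
Let $W$ be the span of the deleted chains in (i), and $W=\C e_{r,1}$ in (ii). Take $\F(\delta)\in\Fl(N)$ passing through $W$ and inducing the given flags on the quotient. Let $\G\in\Fl(N(\delta\zeta))$ be at a small distance $\eta$ from $\F(\delta)$.

In (i), the member of $\G$ of dimension $\dim W$ is the graph of a map $\phi=O(\eta)$ from $W$ to the span of the remaining chains. Extended by zero, $\phi$ commutes with $N(\delta\zeta)$. So $(I-\phi)\G$ is an invariant flag through $W$.

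In (ii), $\G_1$ is spanned by an eigenvector with a nonzero component in the last chain. Its eigenvalue is thus $\delta\zeta_j$ with $j\le m_r$, and after reordering we may assume $j=1$. Then $\G_1$ is spanned by $e_{r,1}+\sum_{i<r}\alpha_ie_{i,1}$ with $\alpha_i=O(\eta+\delta)$. The map $e_{r,k}\mapsto e_{r,k}-\sum_{i<r}\alpha_ie_{i,k}$, equal to the identity on the other chains, commutes with $N(\delta\zeta)$ and takes $\G_1$ to $W$.

In both cases pass to the quotient by $W$ and reorder. We get an invariant flag of the smaller model within $O(\eta+\delta)$ of the given flag. Its parameter is one of finitely many lists of distinct entries of $\zeta$. Hence $\eta\ge c\,\delta^\nu$ for small $\delta$.
\end{proof}

We treat two small partitions by direct computation.

\begin{lemma}\label{small}
The partition $(2,2,1)$ is $3/5$-rough, and $(2,2,2,1)$ is $1/2$-rough.
\end{lemma}
\begin{proof}
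In each case we give upper triangular matrices $T_0$, similar to $N$ and tending to $N$ in a suitable order of the basis. By Lemma~\ref{similar}, $T_0=L_0^{-1}NL_0$ with $L_0\to I$, and we put $\F(\delta)=L_0\E$. Suppose that the lower limit vanishes for some $\zeta$. Then along a sequence there are upper triangular matrices $T=T_0+o(\delta^\nu)$ similar to $N(\delta\zeta)-\delta\zeta_1I$. They satisfy $T^2=tT$ with $t=\delta(\zeta_2-\zeta_1)$, so their diagonal entries are $0$ or $t$.

For $(2,2,1)$ let $\delta=s^5$, and take $T_0\in\mathcal S_0$ of type (B) with
$$b=c=s^2,\qquad p=-s^4,\qquad G=\begin{bmatrix}1&0\\s^3&1\end{bmatrix}.$$
The coordinates of $T$ satisfy $y_1\sim u_2\sim s^2$ and $x\sim s^3$, while $y_2$, $u_1$ and $p=P_{12}$ are $o(s^3)$. Thus $T_{33}=uy=o(s^5)$, which forces $uy=0$. Now \eqref{star} gives $Py=ty$ and $uP=0$. So the diagonal of $P$ is $(t,0)$ or $(0,t)$, and accordingly $T$ is of type (B) or (D), with $b\sim c\sim s^2$. However,
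$$x\ne0,\qquad x(p+bc)=o(s^6),\qquad xp=o(s^6),\qquad xp(p+bc)=o(s^9),$$
whereas $t$ has exact order $s^5$ and $bct$ has exact order $s^9$. All four alternatives for $x$ fail.

For $(2,2,2,1)$ let $\delta=s^2$ and
$$T_0=\begin{bmatrix}
0&s^2&s&s&0&1&0\\
&0&0&s&1&0&0\\
&&0&-s^2&-s&0&0\\
&&&0&0&0&1\\
&&&&0&0&-s\\
&&&&&0&-s\\
&&&&&&0\end{bmatrix}.$$
This matrix has rank $3$ and square zero. For $T=T_0+o(s)$, the $(i,j)$ entry of $T^2=tT$ reads
$$(T_{ii}+T_{jj}-t)T_{ij}+\sum_{i<k<j}T_{ik}T_{kj}=0\qquad(i<j).$$
The entries $(1,5)$ and $(3,7)$ give $T_{12}=s^2+o(s^2)$ and $T_{34}=-s^2+o(s^2)$. Then each of the entries
$$(1,3),\quad(3,5),\quad(2,5),\quad(2,4),\quad(1,4)$$
gives $T_{ii}+T_{jj}=t+o(s^2)$, that is, $T_{ii}\ne T_{jj}$. These pairs form a cycle of length five, along which two values cannot alternate.
\end{proof}

For longer chains we need a general mechanism that forces diagonal entries to coincide. Let $r=3$. List the basis in any order that keeps the order within each chain. Triangularity and $\E$ refer to this list, and $M_-$, $M_+$ denote the strictly lower and strictly upper parts of $M$. Put
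$$\TT=\{X\text{ strictly lower triangular}:[N,X]_-=0\}.$$
Let $\TT_{\alpha\beta}$ consist of the elements of $\TT$ that map chain $\alpha$ into the span of chain $\beta$ and kill the other chains. Then $\TT=\bigoplus\TT_{\alpha\beta}$.

Let $\alpha,\beta,\gamma$ be the three chains in some order. For $1\le l\le\min\{m_\alpha,m_\beta\}$ the matrix
$$\xi=\sum_{k=1}^l[e_{\beta,m_\beta-l+k}\to e_{\alpha,k}]$$
commutes with $N$. Call it \textit{admissible} if it is strictly upper triangular and
\begin{equation}\label{adm}
\tr\big(\xi X[N,X']\big)=0\qquad\text{for all }X'\in\TT_{\alpha\gamma},\ X\in\TT_{\gamma\beta}.
\end{equation}

\begin{lemma}\label{force}
Let $X_0=sv+O(s^2)$ be strictly lower triangular, with $v$ fixed and $(I+X_0)\E\in\Fl(N)$. Suppose that this flag is within $o(s)$ of $\Fl(N(s^2\zeta))$ along a sequence $s\to0$. Then the eigenvalues of $N(\zeta)$, with multiplicities, can be listed as $w(e)$, where $e$ runs over the basis, so that
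$$\sum_e[\xi,v]_{ee}\,w(e)=0\qquad\text{for every admissible }\xi.$$
\end{lemma}
\begin{proof}
Let $s^2w(e)$ be the eigenvalues of $N(s^2\zeta)$ on the successive quotients of the nearby invariant flag. Passing to a subsequence, we may assume that $w$ does not depend on $s$.

Fix an admissible $\xi$. Reorder chain $\beta$ so that its last $l$ diagonal entries are $s^2\zeta_1,\dots,s^2\zeta_l$. We obtain a diagonal $D=O(s^2)$ commuting with $\xi$, and $L=I+X$ with $X=X_0+o(s)$ strictly lower triangular, such that $T=L^{-1}(N+D)L$ is upper triangular with diagonal $s^2w$.

Define $He_{i,k}=ke_{i,k}$ for $i\ne\beta$ and $He_{\beta,k}=(k+l-m_\beta)e_{\beta,k}$. Then $[H,N]=-N$ and $[H,\xi]=0$. The map $\Gamma(M)=M+[H,M]$ rescales entries, fixes the diagonal and kills $N$. Since $L^{-1}\xi L$ commutes with $T$ and $\tr(\xi(N+D))=0$,
\begin{equation}\label{trace}
\tr\big(L^{-1}\xi L\ \Gamma(T)\big)=0.
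\end{equation}
The diagonal of $\Gamma(T)$ contributes $s^3\sum_e[\xi,v]_{ee}w(e)+o(s^3)$ to this trace. Because $(L^{-1}DL)_+=O(s^3)$ and $(L^{-1}\xi L)_-=O(s)$, the remaining part is $\Phi(X)+O(s^4)$, where
$$\Phi(X)=\tr\big(L^{-1}\xi L\ \Gamma(L^{-1}NL)_+\big).$$
Identity \eqref{trace} for $D=0$ and $X=X_0$ gives $\Phi(X_0)=0$. It therefore suffices to prove that $\Phi(X)-\Phi(X_0)=o(s^3)$.

The function $\Phi$ is a polynomial without constant or linear terms. Its terms of degree at least three contribute $o(s^3)$ to the difference. Its quadratic part is
$$\Phi_2(X)=\tr\big([\xi,X]\,\Gamma([N,X])_+\big).$$
The polynomial $(L^{-1}NL)_-$ has linear part $[N,X]_-$, vanishes at $X_0$, and is $O(s^3)$ at $X$. Hence $X+X_0=O(s)$ lies within $O(s^2)$ of $\TT$, and $X-X_0=o(s)$ lies within $o(s^2)$ of $\TT$. By polarization, we are done once we show that $\Phi_2$ vanishes on $\TT$.

Write $Z\in\TT$ as $Z_0+Z_1$, with $Z_0\in\bigoplus_i\TT_{ii}$ and $Z_1\in\bigoplus_{i\ne j}\TT_{ij}$. Within a chain, the part of $Z_0$ on the $j$th subdiagonal must commute with $N$ if $j\ge2$, and so it is zero. Thus $[H,Z_0]=Z_0$ and $[N,Z_0]$ is diagonal. Also $[N,Z_1]$ is strictly upper triangular. Therefore
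$$\Phi_2(Z)=\tr\big([\xi,Z_0+Z_1]\,\Gamma([N,Z_1])\big).$$
The matrix $M=[\xi,Z_0]$ satisfies $[H,M]=M$, so $\tr(M\,\Gamma(W))=\tr((M-[H,M])W)=0$ for every $W$. Next, $\Gamma([N,Z_1])=[N,Z_2]$, where $Z_2=[H,Z_1]$ again lies in $\bigoplus_{i\ne j}\TT_{ij}$. Using $\tr(\xi[N,Z_2Z_1])=0$ we get
$$\Phi_2(Z)=\tr\big(\xi Z_1[N,Z_2]\big)+\tr\big(\xi Z_2[N,Z_1]\big).$$
Only products leading from chain $\alpha$ through $\gamma$ to $\beta$ contribute to these traces, and they vanish by \eqref{adm}.
\end{proof}

\begin{lemma}\label{long}
The partitions $(2,1,1)$ and $(m_1,m_2,1)$ with $m_1\ge3$ are $1/2$-rough.
\end{lemma}
\begin{proof}
Denote the chains by $f$, $g$, $h$, write $f_*=f_{m_1}$, and list the basis as
$$f_1,\ g_1,\ f_2,\dots,f_{m_1-1},\ h,\ f_*,\ g_2,\dots,g_{m_2}.$$
Let $\delta=s^2$ and
$$v=[f_1\to g_1]+[g_1\to h]+[h\to f_*],\qquad X_0=sv+s^2[f_1\to h].$$
The flag $\F=(I+X_0)\E$ is $N$-invariant. Indeed, $\F_2$ is spanned by $f_1$ and $g_1+sh$, and $\F_{m_1+2}$ is spanned by $g_1$, $h$ and the chain $f$.

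From the definition of $\TT$ we read off three facts.
\begin{itemize}
\item $\TT_{fh}$ is spanned by $[f_{m_1-1}\to h]$, whose commutator $[N,\cdot\,]$ is $-[f_*\to h]$.
\item $\TT_{hg}$ is zero if $m_2=1$. Otherwise it is spanned by $[h\to g_2]$, whose commutator is $[h\to g_1]$.
\item Every $X\in\TT_{gf}$ satisfies $[N,X]g_1=NXg_1\in\C f_1$, so $Xg_1\in\C f_2$.
\end{itemize}
Consider the strictly upper triangular matrices
$$\xi_1=\sum_{k\le m_2}[g_k\to f_k],\qquad\xi_2=[h\to g_1],\qquad\xi_3=[f_*\to h].$$
For $\xi_1$, the trace in \eqref{adm} is a multiple of $\tr[f_*\to f_2]$. For $\xi_2$ it vanishes unless $f_1=f_{m_1-1}$, and for $\xi_3$ it vanishes unless $f_2=f_*$. So all three are admissible if $m_1\ge3$. For $(2,1,1)$, the matrices $\xi_1$ and $\xi_3$ are admissible because $\TT_{hg}=0$.

Suppose that the lower limit in the definition of roughness vanishes for some $\zeta$. The equations that Lemma~\ref{force} attaches to $\xi_1,\xi_2,\xi_3$ are, respectively,
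$$w(f_1)=w(g_1),\qquad w(g_1)=w(h),\qquad w(h)=w(f_*).$$
If $m_1\ge3$, some eigenvalue of $N(\zeta)$ has multiplicity at least four. This is impossible, since there are three chains and the $\zeta_k$ are distinct. For $(2,1,1)$, the first and third equations split the eigenvalues into two equal pairs, although their multiplicities are $3$ and $1$.
\end{proof}

We can now assemble the remaining two theorems.

\begin{proof}[Proof of Theorem~\ref{exact}]
Part (i) follows from \eqref{upper}, \eqref{model} and Propositions~\ref{two} and~\ref{threefifths}.

For (ii), let $m=m(A_0,\lambda)$ and fix $\zeta$ with distinct entries and $|\zeta|=1$. Define $A$ by replacing $N_\lambda$ with $N_\lambda(\delta\zeta)$ in $R^{-1}A_0R$. If $\nu_\lambda=1$, use $\Delta(A_0,A)\ge\delta$. Otherwise $r\ge3$ and $m_1\ge2$, and by \eqref{lower} it suffices to show that $m$ is $\nu_\lambda$-rough.

We apply the operations of Lemma~\ref{inherit}. If $m_1\ge3$, they lead to $(m_1,m_2,1)$. If $m_1=2$ and at least two parts equal $1$, they lead to $(2,1,1)$. If $m_1=2$, at most one part equals $1$, and $r\ge4$, they lead to $(2,2,2,1)$. In all these cases $m$ is $1/2$-rough by Lemmas~\ref{small} and~\ref{long}. Only $(2,2,1)$ and $(2,2,2)$ remain. The second reduces to the first, which is $3/5$-rough by Lemma~\ref{small}.
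\end{proof}

\begin{proof}[Proof of Theorem~\ref{holder}]
The bound follows from Theorem~\ref{exact}(i) and Lemma~\ref{split}. If $\nu_\lambda=1$, then $\nu_\lambda/d_\lambda\ge1/n$. If $\nu_\lambda=3/5$, then $n\ge5$ and $\nu_\lambda/d_\lambda\ge3/10>1/n$. If $\nu_\lambda=1/2$, then $r\ge3$ and $m_1\ge2$. In this case $m_i-m_{i+1}\le m_1-1\le n-3$ for $i<r$, and $m_r\le n-m_1-m_2\le n-3$, so $\nu_\lambda/d_\lambda\ge1/(2n-6)$.

Thus the exponent $1/\max\{n,2n-6\}$ always works. A single Jordan block with $\varepsilon$ added in the lower left corner has eigenvalue displacement $\varepsilon^{1/n}$, so no exponent above $1/n$ works. For $n\ge4$, Example~\ref{hook} excludes every exponent above $1/(2n-6)$.
\end{proof}

\begin{remark}
The exponents $\nu_\lambda$, which measure the dependence on the eigenvalue displacement, are attained for every $A_0$. For the exponent $\alpha$ in terms of $\|A-A_0\|$ we have proved sharpness in the worst case for each $n$. We do not claim that $\alpha$ is optimal for each individual matrix.
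\end{remark}

In summary, under perturbations that keep the GK numbers, all Schur decompositions of a matrix can be followed with one constant. The cost is the power $1$, $3/5$ or $1/2$ of the eigenvalue displacement, and the Jordan block sizes decide which.

\end{document}
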